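# Damped Newton Boosting with Multicategory Coherence Functions: An Exponential Gap between Fixed Temperature and Annealing

Claude

*Autonomous unpublished manuscript*

## Abstract

The coherence function is a smooth, Fisher-consistent loss that tends to the multicategory hinge loss as its temperature $T$ tends to zero. It was introduced together with a Newton-type boosting algorithm, GentleBoost.C, which was observed to be unstable at low temperature. In this paper we determine the cost of curing this instability by damping. We study the population algorithm, in which every regression is exact, with a fixed number $m$ of classes. For each $m\ge3$ we give one distribution on which, at every small fixed temperature, step sizes bounded by a constant leave a constant excess surrogate risk for $T^2e^{1/(2T)}$ rounds, even if they are tuned to the distribution. For class probabilities bounded away from zero we prove three upper bounds: the exponent $1/(2T)$ is attained; $O(1/T)$ rounds suffice when $m=2$; and $O(1/T)$ rounds suffice for every $m$ if the temperature is lowered gradually. Consequently, for $m\ge3$ and steps no longer than the Newton step, there is a distribution on which the best fixed temperature gives excess hinge risk $\Theta(1/\log H)$ after $H$ rounds, whereas annealing gives $O(1/H)$.

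## 1 Introduction

Smoothing the hinge loss makes it accessible to the Newton-type boosting algorithms of Friedman et al. (2000). Drawing on deterministic annealing (Rose et al., 1990), Zhang et al. (2009) smoothed the multicategory hinge loss of Crammer and Singer (2001) into the *coherence function*; see Zhang et al. (2012) for the binary theory. At temperature $T$ this function is Fisher consistent and lies within $T\log m$ of the hinge loss. Their algorithm GentleBoost.C therefore appears to offer boosting with a loss as close to the hinge loss as one wishes. However, they reported that the algorithm is often unstable at very small $T$. They considered lowering $T$ during boosting, and presented results for $T=1$.

Several general analyses bear on this instability. Sun et al. (2014) proved rates for LogitBoost under a weak learnability assumption. Zozoulenko et al. (2026) exhibited divergence of undamped Newton boosting for a regression loss and obtained global convergence by regularizing the Hessian. Closest to our work, Karimireddy et al. (2018), building on Bach (2010), bounded the iteration count of damped Newton methods on logistic-type losses by an exponential of the diameter of a level set. They also gave an example in which one step with exact line search makes negligible progress. These results do not say how many rounds are needed under the best sequence of step sizes.

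The goal of this paper is to answer that question for the coherence function. We work in the population setting with exact regressions, so neither sampling error, weak learners nor rounding can be responsible for a failure. With three or more classes, a fixed temperature and bounded step sizes, we show that a simple distribution requires $\exp\{1/(2T)+O(\log(1/T))\}$ rounds. Apart from being bounded, the step sizes are arbitrary, and the risk need not decrease along the way. To our knowledge, no exponential lower bound of this kind was known. We also show that the barrier is absent for two classes and that annealing removes it, although the problem is convex at every temperature.

Section 2 formulates the algorithm. Section 3 presents the bounds at fixed temperature, and Section 4 analyzes annealing. Section 5 discusses the scope of the results. The longer proofs are in the appendices.

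## 2 Problem Formulation

Let $P_c=P_c(\mathbf x)$, $c=1,\dots,m$, be the class probabilities at the input $\mathbf x$. We call a distribution *$\delta$-positive* if $P_c(\mathbf x)\ge\delta$ for all $c$ and $\mathbf x$. A score vector $\mathbf g(\mathbf x)\in\mathbb R^m$ matters only up to a common shift of its entries, so we use the seminorm $\|\mathbf s\|=\max_js_j-\min_js_j$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $m$, on $\delta$ and on the bound on the step sizes, but never on $T$ or the number of rounds.

### 2.1 Coherence Functions

The hinge loss and the coherence function are

$$\mathcal H(\mathbf g,c)=\max_j\{g_j+1-\mathbb I_{[j=c]}\}-g_c,\qquad \mathcal C_T(\mathbf g,c)=T\log\Big[1+\sum_{j\ne c}\exp\frac{1+g_j-g_c}{T}\Big].$$

Let $\mathcal E_0(\mathbf g)$ and $\mathcal E_T(\mathbf g)$ be their excess risks, that is, the expected loss minus its infimum over all score functions. Zhang et al. (2009) showed that $\mathcal H\le\mathcal C_T\le\mathcal H+T\log m$. Hence

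$$|\mathcal E_T(\mathbf g)-\mathcal E_0(\mathbf g)|\le T\log m.\tag{1}$$

Put $\mu=1/T$, $\kappa=e^{-\mu}$, $\mathbf u=\mathbf g/T$ and $w_j=e^{u_j}$, and define

$$Z_c=\kappa w_c+\sum_{l\ne c}w_l,\qquad \beta^c_c=\frac{\kappa w_c}{Z_c},\qquad \beta^c_j=\frac{w_j}{Z_c}\quad(j\ne c).$$

The conditional coherence risk is $TR(\mathbf u)$, where $R(\mathbf u)=-\sum_cP_c\log\beta^c_c$. By Theorem 1 of Zhang et al. (2009), if all $P_c>0$ then $R$ has a minimizer $\hat{\mathbf u}$ that is unique up to shifts. Its entries are ordered like those of $P$, and at $\hat{\mathbf u}$

$$P_c=\frac{w_cZ_c}{\sum_jw_jZ_j}.\tag{2}$$

### 2.2 Population GentleBoost

Define

$$G_j=P_j-\sum_cP_c\beta^c_j,\qquad W_{jk}=\sum_cP_c\beta^c_j\beta^c_k,\qquad D_j=\sum_cP_c\beta^c_j(1-\beta^c_j)=\sum_{k\ne j}W_{jk}.$$

The gradient of $R$ is $-\mathbf G$, and $\sum_jG_j=0$. The Hessian has diagonal entries $D_j$ and off-diagonal entries $-W_{jk}$.

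Let $\sigma(t)=1/(1+e^{-t})$. Replacing $\mathbf u$ by $\mathbf u+\mathbf s$ changes the log-odds of each $\beta_j^c$ by at most $\|\mathbf s\|$. Since $\log\sigma$ and $\log\sigma'$ are 1-Lipschitz, we obtain the following form of the Hessian stability used by Bach (2010):

$$R\text{ and }\log D_j\text{ change by at most }\|\mathbf s\|,\quad\text{and }\log W_{jk}\text{ by at most }2\|\mathbf s\|.\tag{3}$$

For each class $j$, GentleBoost.C regresses $(\mathbb I_{[j=c]}-\beta^c_j)/(\beta^c_j(1-\beta^c_j))$ on $\mathbf x$ with weights $\beta^c_j(1-\beta^c_j)$. The exact solution of this regression is $d_j=G_j/D_j$.

**Definition 1** *A* run *with temperatures $T_h>0$ and step sizes $\eta_h>0$ starts at $\mathbf g^{(0)}=\mathbf 0$ and sets*

$$\mathbf g^{(h)}(\mathbf x)=\mathbf g^{(h-1)}(\mathbf x)+\eta_hT_h\,\mathbf d(\mathbf x),\qquad h=1,\dots,H,$$

*where $\mathbf d$ is evaluated at temperature $T_h$ and at $\mathbf u=\mathbf g^{(h-1)}(\mathbf x)/T_h$. The numbers $T_h$ and $\eta_h$ may depend on the distribution, but not on $\mathbf x$.*

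The value $\eta_h=1$ is the classwise Newton step. The original algorithm has $\eta_h=(m-1)/(mT)$, if its factor $(m-1)/m$ is applied to the increment as in Friedman et al. (2000). It also uses $\beta_j^c=1/m$ in its first round, whereas Definition 1 uses the same formula in every round.

## 3 Boosting at Fixed Temperature

### 3.1 The Hard Distributions

**Definition 2** *For $a\in\{1/m,1/2\}$, let $\mathcal D_a$ be the distribution whose input is a number $p$, uniform on $[a,3/4]$, with $P_1=p$ and $P_2=\dots=P_m=(1-p)/(m-1)$.*

Both distributions are $1/(4m)$-positive. By symmetry, a run keeps $u_2=\dots=u_m$. Write $v=u_1-u_2$, $n=m-1$, $\ell=\log(n-1+\kappa)$, $G=G_1$ and $D=D_1$. Then

$$\begin{aligned}G&=p\,\sigma(\mu+\log n-v)-(1-p)\,\sigma(v-\ell),\\ D&=p\,\sigma'(v-\mu-\log n)+(1-p)\,\sigma'(v-\ell)=-\partial_vG.\end{aligned}\tag{4}$$

Since $G_2=-G/n$, a run at fixed temperature satisfies $v_0=0$ and

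$$v_h=v_{h-1}+\eta_hF(v_{h-1},p),\qquad F=G\Big(\frac1D+\frac1{nD_2}\Big).\tag{5}$$

Because $D=nW_{12}\le nD_2$, the function $F$ equals $G/D$ times a factor in $[1,2]$. For $m\ge3$, the conditional hinge risk at $f=g_1-g_2=Tv$ is

$$p(1-f)_++(1-p)(1+f_+).\tag{6}$$

It is minimized at $f=1$ if $p\ge1/2$, and at $f=0$ if $p\le1/2$. By convexity and symmetry, these are minimizers over all score vectors.

**Lemma 1** *Let $m\ge3$, $p\in[1/m,3/4]$ and $z=v-\mu/2$.*

(i) *We have $D\asymp e^{-|v|}+e^{-|v-\mu|}$, $F(0,p)\asymp p-1/m$, $|\partial_vF|\le2+|F|$ and $|F|+|\partial_vF|+|\partial_pF|\lesssim1/D$.*

(ii) *If $p\ge1/2$ and $0\le v\le\mu/2$, then $F>0$ and $(2p-1)e^v\lesssim F\lesssim1+(2p-1)e^v$.*

(iii) *If $\mu$ is large and $|z|\ge\mu$, then $|F|\asymp1/D\asymp e^{|z|-\mu/2}$.*

*Proof.* The estimate for $D$ follows from $\ell\in[0,\log n]$ and $\sigma'(t)\asymp e^{-|t|}$. The function $G$ is affine in $p$ with slope at most 2, and the slope is at least $1/2$ when $v\le\mu$. Also $G(0,1/m)=0$. The remaining bounds in (i) follow by differentiating (5), using $|G|\le1$, $|\partial_v\log D_j|\le1$ and $|\partial_p\log D_j|\lesssim1$.

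In (ii) we have $D\asymp e^{-v}$ and $G(v,1/2)>0$. Hence $(2p-1)/4<G\le2p-1+ne^{-v}$. In (iii), $G$ is within $o(1)$ of $p$ or of $p-1$. ∎

### 3.2 Lower and Upper Bounds

Our main result is the following.

**Theorem 1** *Let $m\ge3$ and $\bar\eta\ge1$. There are $\epsilon_0,T_0>0$, depending only on $m$ and $\bar\eta$, with the following property. Every run on $\mathcal D_{1/2}$ or $\mathcal D_{1/m}$ with a fixed temperature $T\le T_0$, step sizes $\eta_h\in(0,\bar\eta]$ and length*

$$H\le T^2e^{1/(2T)}$$

*satisfies $\mathcal E_T(\mathbf g^{(H)})\ge\epsilon_0$ and $\mathcal E_0(\mathbf g^{(H)})\ge\epsilon_0$.*

The theorem covers shrinkage, warm-up, backtracking and exact line search over $(0,\bar\eta]$. Its proof uses $F$ only through Lemma 1. It therefore also applies to the Newton step with the full Hessian, for which $F=G/D$.

The obstruction is visible in Lemma 1(i). An input with $p>1/2$ must travel from $v=0$ to $v\approx\mu$. The curvature is of constant order at both ends, but of order $e^{-\mu/2}$ halfway. Different inputs arrive halfway at different times, and any substantial step throws those inputs far past their target. Their probability may be tiny, so one might hope to abandon them. The proof shows that they must be brought back, at a cost of many rounds, before another substantial step is taken. Otherwise they dominate the risk.

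The next theorem shows that the exponent cannot be improved.

**Theorem 2** *Let $m\ge3$ and $\delta>0$. For every sufficiently small $T$ there is a constant step size $\eta\asymp e^{-1/(2T)}$ such that, on every $\delta$-positive distribution and for all $H\ge1$, the run at temperature $T$ satisfies*

$$\mathcal E_T(\mathbf g^{(H)})\lesssim\frac{e^{1/(2T)}}{TH}.$$

A high temperature avoids the barrier but approximates the hinge loss poorly. Balancing the two effects gives the following rate.

**Corollary 1** *Let $m\ge3$. On $\mathcal D_{1/m}$, the infimum of $\mathcal E_0(\mathbf g^{(H)})$ over all fixed temperatures $T>0$ and all step sizes $\eta_1,\dots,\eta_H\in(0,1]$ is $\Theta(1/\log H)$ as $H\to\infty$.*

Neither $m\ge3$ nor the bound on the step sizes can be dropped from Theorem 1. On the other hand, the long steps of the original algorithm do not help.

**Theorem 3** *Let the temperature $T$ be fixed and sufficiently small.*

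(i) *If $m=2$ and $\delta>0$, there is a sequence of $H=O(1/T)$ step sizes in $(0,1]$ that gives $\mathcal E_T(\mathbf g^{(H)})=O(T)$ on every $\delta$-positive distribution.*

(ii) *If $m\ge3$, one step of size $\Theta(1/T)$ followed by $O(1/T)$ suitable steps in $(0,1]$ gives $\mathcal E_T(\mathbf g^{(H)})=O(T)$ on $\mathcal D_{1/2}$.*

(iii) *If $m\ge3$ and $\eta_h=(m-1)/(mT)$ for all $h$, then $\mathcal E_T(\mathbf g^{(h)})\to\infty$ on $\mathcal D_{1/m}$.*

## 4 The Annealed GentleBoost Algorithm

We now let the temperature decrease, as Zhang et al. (2009) suggested. In Algorithm 1 the increment is scaled by the current temperature, and the inverse temperature grows by at most a constant per round.

> **Algorithm 1** Annealed GentleBoost.C$(\eta,\Delta,H)$
>
> 1. Set $\mathbf g=\mathbf 0$ and $T_1=1$.
> 2. For $h=1,\dots,H$:
>    - (a) Compute $\beta_j^c$ from $\mathbf g$ at temperature $T_h$, and solve the $m$ weighted regressions to obtain $\mathbf d$.
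>    - (b) Set $\mathbf g\leftarrow\mathbf g+\eta T_h\mathbf d$.
>    - (c) Choose $T_{h+1}$ with $0\le1/T_{h+1}-1/T_h\le\Delta$.
> 3. Classify $\mathbf x$ by $\operatorname{argmax}_jg_j(\mathbf x)$.

**Theorem 4** *Let $m\ge2$ and $\delta>0$. There are $\eta\in(0,1]$ and $\Delta>0$, depending only on $m$ and $\delta$, such that Algorithm 1 with exact regressions has the following properties on every $\delta$-positive distribution.*

(i) *For all $h$, $\mathcal E_{T_h}(\mathbf g^{(h)})\lesssim T_h$ and $\mathcal E_0(\mathbf g^{(h)})\lesssim T_h$.*

(ii) *If $1/T_{h+1}-1/T_h\to0$, the probabilities computed from $\mathbf g^{(h)}$ by (2) converge uniformly to the true ones. Moreover, at each $\mathbf x$ the classifier eventually outputs a most probable class.*

Thus annealing reaches any temperature $T\le1$, with excess risk $O(T)$, in $O(1/T)$ rounds. The choice $1/T_h=1+\Delta(h-1)$ gives excess hinge risk $O(1/H)$, in contrast to Corollary 1.

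Following a path of minimizers with Newton steps is a classical idea; see Marteau-Ferey et al. (2019) for logistic-type losses. The condition in (ii) also appears in the analysis of annealed Sinkhorn iterations by Chizat (2024). What has to be proved here is that the classwise Newton update contracts at a rate independent of the temperature.

## 5 Conclusion

For three or more classes, population GentleBoost.C with bounded step sizes can need $\exp\{1/(2T)+O(\log(1/T))\}$ rounds at a fixed temperature. For $\delta$-positive distributions, annealing reduces this to $O(1/T)$. Low-temperature instability therefore occurs even in exact arithmetic, and the barrier has no counterpart in the binary case.

The lower bound concerns the surrogate risks, not the classification error. It is also specific to unregularized Newton directions. Gradient descent has excess coherence risk $O(1/(TH))$, and accelerated smoothing attains the rate $O(1/H)$ for the hinge risk (Nesterov, 2005). We have not determined whether $1/H$ is the best rate for annealed runs, or how the bounds change with restricted weak learners.

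## A Proof of Theorem 1

The density of $\mathcal D_{1/m}$ is at least one third of that of $\mathcal D_{1/2}$, and conditional excess risks are nonnegative. By (1), it therefore suffices to bound $\mathcal E_0$ from below on $\mathcal D_{1/2}$.

Throughout, $\mu$ is large, $H\le e^{\mu/2}/\mu^2$ and $p\in[1/2,3/4]$. Put $z_h(p)=v_h(p)-\mu/2$ and $\tau_h=\eta_1+\dots+\eta_h$. We write $v_h'=z_h'$ for the derivative in $p$, so that

$$v_h'=(1+\eta_h\partial_vF)\,v_{h-1}'+\eta_h\partial_pF.\tag{7}$$

Call round $h$ *idle* if $\eta_h\le e^{-2\mu}$.

### A.1 The Cost of Overshooting

We say that there is a *$(Y,\Lambda)$-tail* after round $h$ if, on some interval of inputs, $|z_h'|\le\Lambda$ and $|z_h|$ takes every value in $[Y/2,Y]$. A *runaway tail* is a $(Y,Y^{3/2})$-tail with $Y\ge e^{3\mu}$. We use the fact that a continuous function on an interval, whose range contains a compact interval $I$, maps some subinterval exactly onto $I$.

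**Lemma 2** *Suppose there is a $(Y,\Lambda)$-tail after round $s\le H$, where $\Lambda\ge\max\{Y,e^\mu\}$ and $N=\lfloor Y/(40\log\Lambda)\rfloor\ge1$. Let $\bar s=\min\{s+N,H\}$. Then at least one of the following holds.*

(a) *There is a runaway tail after some round in $(s,\bar s]$.*

(b) *All rounds in $(s,\bar s]$ are idle, and $\int|z_{\bar s}|\,dp\ge Y^2/(20\Lambda)$.*

*Proof.* Let $L=\log\Lambda$ and $\lambda_h=\mu/2-\log\eta_h$. By Lemma 1 and (7), there are constants $c_1,C_1>0$ such that, whenever $|z_{h-1}|\ge\mu$,

$$c_1e^{|z_{h-1}|-\lambda_h}\le|z_h-z_{h-1}|\le C_1e^{|z_{h-1}|-\lambda_h},\qquad \frac{1+|z_h'|}{1+|z_{h-1}'|}\le1+C_1e^{|z_{h-1}|-\lambda_h}.\tag{8}$$

Note that $Y/2\ge20\mu$ and $H\le\Lambda$. Summing (8) gives the following observation.

$(*)$ If an input satisfies $Y/2\le|z_s|\le\lambda_h-5L$ for all $h\in(s,k]$, then during these rounds it moves by at most $eC_1H\Lambda^{-5}\le1$ in total, and $1+|z'|$ at most doubles.

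Let $y_i=Y-10iL$, so that $y_i\ge3Y/4$ for $i\le N$.

First suppose that $\lambda_{s+i}\ge y_i$ for all $1\le i\le\bar s-s$. Then $\lambda_{s+i}\ge30\mu$, so these rounds are idle. Since $5L\le Y/8$, observation $(*)$ applies to the inputs with $|z_s|\in[Y/2,5Y/8]$. They have Lebesgue measure at least $Y/(8\Lambda)$, and they end with $|z_{\bar s}|\ge Y/2-1$. This proves (b).

Otherwise, let $i\ge1$ be the first index with $\lambda_{s+i}<y_i$. The rounds in $(s,s+i)$ have $\lambda_h\ge y_i+10L$. So $(*)$ applies, up to round $s+i-1$, to the inputs with $|z_s|\in[Y/2,y_i+5L]$. Put $y=y_i+4L$ and $K=\log(8C_1/c_1)$. It follows that some interval $J$ is mapped by $|z_{s+i-1}|$ exactly onto $[y-K,y]$, and that $1+|z_{s+i-1}'|\le4\Lambda$ on $J$.

Let $V=e^{y-\lambda_{s+i}}$. Then $V\ge\Lambda^4$, so $y\le Y\le c_1V/8$. By (8), round $s+i$ sends an input of $J$ at level $y$ to a level at least $c_1V/2$. It sends an input at level $y-K$ to a level at most $c_1V/4$. Also $|z_{s+i}'|\lesssim\Lambda V$ on $J$. Put $\tilde Y=c_1V/2$. For large $\mu$ we have $\tilde Y\ge\Lambda^3\ge e^{3\mu}$, and the derivative bound is at most $\tilde Y^{3/2}$. This proves (a). ∎

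Suppose a runaway tail ever occurs, and let $s\le H$ be the last round after which there is one. Lemma 2 applies with $N=\lfloor Y/(60\log Y)\rfloor\ge H$, and (a) is excluded. Thus $\int|z_H|\,dp\ge\sqrt Y/20\ge e^\mu$. Since (6) is at least $|f|/4$, the expected hinge risk is at least $T(e^\mu-\mu)$. The optimal risk is at most 1, so the theorem holds in this case.

From now on, assume that no runaway tail occurs.

### A.2 Slow and Fast Inputs

Let $p_0=(1+e^{-A})/2$, where the constant $A\ge1$ is chosen below. By Lemma 1(ii), there are $c_0,C_0>0$, independent of $A$, such that for $0\le v\le\mu/2$,

$$0<F(v,p)\le C_0e^{(v-A)_+}\quad(1/2\le p\le p_0),\qquad F(v,3/4)\ge c_0e^v.$$

Define $a_0=b_0=0$, $\alpha_h=(a_h-A)_+$ and

$$a_h=a_{h-1}+C_0\eta_he^{\alpha_{h-1}},\qquad b_h=b_{h-1}+c_0\eta_he^{b_{h-1}}.$$

Both update maps are increasing, so induction gives two comparisons:

- If $a_h\le\mu/2$, then $0\le v_h(p)\le a_h$ for all $p\in[1/2,p_0]$.
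- If $b_h>\mu/2$, then $v_k(3/4)>\mu/2$ for some $k\le h$.

If $a_H\le\mu/2$, every $p\in[1/2,p_0]$ ends with $f\in[0,1/2]$. By (6) its conditional excess hinge risk is at least $p-1/2$. Hence $\mathcal E_0\ge2(p_0-1/2)^2$, and the theorem follows. It remains to derive a contradiction from the assumption $a_H>\mu/2$.

Let $K_0=1+C_0\bar\eta$ and $\psi(\alpha)=\exp(K_1e^\alpha)$. Choose $K_1\ge4K_0$ so large that

$$\psi(\alpha+C_0\bar\eta e^\alpha)\le c_0e^{\psi(\alpha)}\qquad\text{for all }\alpha\ge0.$$

This is possible because the logarithm of the left side is at most $K_1\exp(K_0e^\alpha)$, while that of the right side is $\log c_0+\exp(K_1e^\alpha)$. By convexity of $\psi$,

$$\psi(\alpha+C_0\eta e^\alpha)\le\psi(\alpha)+c_0\eta e^{\psi(\alpha)}\qquad(0\le\eta\le\bar\eta).\tag{9}$$

Let $h_0$ be the last index with $a_{h_0}\le A$. Then $\tau_{h_0}\ge A/C_0-\bar\eta$ and $b_{h_0}\ge c_0\tau_{h_0}$. Fix $A$ so large that $c_0(A/C_0-\bar\eta)\ge\psi(0)$. Induction with (9) now yields

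$$b_h\ge\psi(\alpha_h)\qquad(h\ge h_0).$$

Let $t_1$ be the first round with $K_1e^{\alpha_{t_1}}\ge\log\mu$. Then $b_{t_1}\ge\mu$, whereas $\alpha_{t_1}\le K_0e^{\alpha_{t_1-1}}\le\frac14\log\mu$. Let $t_2$ be the first round with $\alpha_{t_2}>\frac12\log\mu$. Both rounds exist because $a_H>\mu/2$. We have

$$a_{t_2}=O(\sqrt\mu),\qquad\tau_{t_2}\le\frac{a_{t_2}}{C_0}=O(\sqrt\mu),\qquad\tau_{t_2}-\tau_{t_1}\ge\frac{\log\mu}{4C_0\sqrt\mu}\ge\frac2{\sqrt\mu}.\tag{10}$$

### A.3 Counting Rounds

Fix $h\in(t_1,t_2]$. The set of $p\ge p_0$ with $\max_{k<h}v_k(p)\ge\mu/2$ is closed. By the two comparisons, it contains $3/4$ but not $p_0$. Let $p^*$ be its smallest element.

On $[p_0,p^*]$ the sequence $v_0,\dots,v_{h-1}$ stays in $[0,\mu/2]$ and is increasing, by Lemma 1(ii). In particular, $v_{h-1}(p^*)=\mu/2$. Hence, for a constant $c_2>0$,

$$z_h(p^*)\ge Y_h:=c_2\eta_he^{\mu/2},\qquad z_h(p_0)<0.$$

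We next bound $z_h'$ on $[p_0,p^*]$ using (7). Since $|\partial_vF|\le2+F$, the product of the factors $1+\eta_k|\partial_vF|$ over $k<h$ is at most $\exp(2\tau_h+v_{h-1})$. The factor for $k=h$ is $O(e^{\mu/2})$, and the additive terms sum to $O(\tau_he^{\mu/2})$. By (10), $|z_h'|\le e^{3\mu/2+o(\mu)}\le e^{2\mu}$.

Thus there is a $(Y_h,e^{2\mu})$-tail after round $h$. Let $N_h=\lfloor Y_h/(80\mu)\rfloor$. By Lemma 2, all rounds in $(h,\min\{h+N_h,H\}]$ are idle. This statement is vacuous if $N_h=0$.

If $h+N_h\ge H$, all rounds after $h$ are idle. While it remains below $\mu/2$, the sequence $a_k$ then grows by at most $C_0He^{-2\mu}e^{\mu/2}\le1$ after round $h$. So $a_H=O(\sqrt\mu)$, contrary to assumption.

Consequently the blocks $\{h,\dots,h+N_h\}$, for the non-idle rounds $h\in(t_1,t_2]$, are disjoint subsets of $\{1,\dots,H\}$. The idle rounds have total step size at most $e^{-\mu}$. By (10),

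$$H\ge\sum_{\substack{t_1<h\le t_2\\ h\text{ not idle}}}\frac{Y_h}{80\mu}\ge\frac{c_2e^{\mu/2}}{80\mu^{3/2}}>\frac{e^{\mu/2}}{\mu^2}.$$

This contradiction completes the proof. ∎

## B Proof of Theorem 2

Fix $\mathbf x$ and label the classes so that $P_1$ is largest. For $B>0$ let

$$\Omega_B=\{\mathbf u:\ u_j-u_k\le B\text{ and }u_1-u_k\le\mu+2B\text{ for all }j\ge2\text{ and all }k\}.$$

**Lemma 3** *Let $m\ge2$ and $P_c\ge\delta$ for all $c$.*

(i) *We have $\hat{\mathbf u}\in\Omega_{\log(2/\delta)}$ and $\hat u_1-\hat u_k\ge\log(P_1/P_k)$.*

(ii) *On $\Omega_B$, $W_{j2}\gtrsim D_j$ for all $j\ne2$. If $m\ge3$, then also $D_j\gtrsim e^{-\mu/2}$ for all $j$. The constants may depend on $B$.*

*Proof.* (i) Let $Z=\sum_lw_l$. At $\hat{\mathbf u}$ the weight $w_1$ is largest. Thus $\kappa Z\le Z_1\le Z_k\le Z$, and $Z_j\ge Z/2$ for $j\ge2$. By (2), $w_j/w_k=P_jZ_k/(P_kZ_j)$ for all $j$ and $k$, and both claims follow.

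(ii) For $m=2$ we have $W_{12}=D_1$. Let $m\ge3$. Replacing $\mathbf u$ by $(u_1,u_2,\dots,u_2)$ and $P$ by the uniform vector changes each $W_{jk}$ by a bounded factor, by (3). After this replacement, $v\in[-B,\mu+2B]$. Lemma 1(i) gives $W_{12}=D_1/n\gtrsim e^{-\mu/2}$. For distinct $j,k\ge2$ we have $W_{jk}\ge m^{-1}(\kappa e^v+n)^{-2}\gtrsim1$. Since $D_j\le1/4$, the claims follow. ∎

Put $r_0=2(me^2+1)/\delta$ and $\xi=\delta/10$, and define $B$ by $r_0e^{2-B}=\xi$. By Lemma 3 we can choose $\eta\asymp e^{-\mu/2}$ so that $|\eta d_j|\le1$ on $\Omega_B$.

We show that the run never leaves $\Omega_B$. A difference of two coordinates changes by at most 2 per round. So it suffices to check that a difference within 2 of its bound does not increase.

*Case 1: $u_1-u_k\ge\mu+2B-2$.* Every $l\ge2$ has $w_l\le e^Bw_k\le e^{2-B}\kappa w_1$. Hence $\beta^c_l\le\delta$ for all $c$, and $G_l\ge0$. Therefore $G_1\le0$ and $d_1\le0\le d_k$.

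*Case 2: $j\ge2$ and $u_j-u_k\ge B-2$.* Let $Z_*=\min_cZ_c$ and $r=Z_*/w_k$. Since $P_j\le P_1$, we have $G_j\le P_1(1-\beta^1_j)$, while $D_j\ge P_1\beta^1_j(1-\beta^1_j)$. So $d_j\le Z_1/w_j$. If $w_1$ is the largest weight, then $Z_1=Z_*$. Otherwise every weight is at most $e^Bw_k\le e^2w_j$. In either case,

$$d_j\le\delta r/2+me^2.$$

Suppose $r\ge r_0$. From $D_k\le\sum_cP_c\beta^c_k\le1/r$ we get $d_k\ge\delta r-1\ge d_j$.

Suppose instead that $r<r_0$. Then $Z_*<\xi w_j$. Since $Z_c\ge w_j$ for $c\ne j$, we have $Z_*=Z_j$. Hence $1-\beta^c_j\le\xi$ for $c\ne j$. Also $\beta^j_j\le\kappa e^B\le\xi$ for small $T$. Because $m\ge3$, we have $2P_j\le P_1+P_j\le1-\delta$. Therefore

$$D_j\le\xi,\qquad G_j\le2P_j-1+\xi\le-9\xi,\qquad d_j\le-9.$$

For each $c$ choose $l\notin\{c,k\}$. Then $w_l\ge e^{-B}w_j\ge e^{-2}w_k$, so $1-\beta^c_k\ge1/(1+e^2)\ge1/9$. Thus $D_k\ge\frac19\sum_cP_c\beta^c_k$, and $d_k\ge-9\ge d_j$.

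This proves the invariance. Now let $\mathbf s=\eta\mathbf d$. The Hessian form satisfies $\sum_{j<k}W_{jk}(s_j-s_k)^2\le2\sum_jD_js_j^2$. Taylor's formula and (3) give, for small $T$,

$$R(\mathbf u+\mathbf s)\le R(\mathbf u)-\Big(\frac1\eta-e^2\Big)\sum_jD_js_j^2\le R(\mathbf u)-2\eta\sum_jG_j^2.$$

Let $E_h=R(\mathbf u^{(h)})-R(\hat{\mathbf u})$. Since $\|\mathbf u^{(h)}-\hat{\mathbf u}\|\lesssim\mu$, convexity gives $E_h^2\lesssim\mu^2\sum_jG_j^2$. Hence $E_h-E_{h+1}\gtrsim\eta E_h^2/\mu^2$, which implies $E_H\lesssim\mu^2/(\eta H)$. Multiplying by $T$ and integrating over $\mathbf x$ proves the theorem. ∎

## C Proof of Corollary 1

The upper bound follows from Theorem 2 and (1) with $T=1/\log H$. For the lower bound, if $T\le1/(3\log H)$ and $H$ is large, then $H\le T^2e^{1/(2T)}$ and Theorem 1 applies. It therefore suffices to show that every run with fixed temperature $T$ and $\eta_h\le1$ has $\mathcal E_0\gtrsim\min\{T,1\}$.

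Since $m\ge3$, the function $F$ is smooth in $(v,p,\kappa)$ for $\kappa\in[0,1]$. At $(v,p)=(0,1/m)$ we have $F=0$ and $\partial_vF=-m/(m-1)\in[-3/2,-1]$. By compactness, there is $\rho>0$, independent of $T$, such that $\partial_vF\in[-7/4,-1/4]$ whenever $|v|\le\rho$ and $|p-1/m|\le\rho$.

Recall that $F(0,p)\asymp p-1/m$. So there is an interval $I\subset(1/m,2/5)$, independent of $T$, on which the zero $\hat v$ of $F(\cdot,p)$ satisfies $1\lesssim\hat v\le\rho/2$. For $p\in I$, induction gives

$$|v_h-\hat v|\le(1-\eta_h/4)\,|v_{h-1}-\hat v|.$$

With $\tau=\sum_h\eta_h$, we get $v_H\ge\hat v(1-e^{-\tau/4})$. By (6),

$$\mathcal E_0\gtrsim T\min\{\tau,1\}.$$

This suffices unless $\tau$ and $T\tau$ are both below a small constant. In that case we use the bound $|F|\lesssim1$ for $|v|\le1$, which gives $|f|=T|v_H|\lesssim T\tau$ and hence $|f|\le1/2$ for all $p$. The inputs $p\in[2/3,3/4]$ then give $\mathcal E_0\gtrsim1$. ∎

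## D Proof of Theorem 3

**Lemma 4** *Let $0<c_3\le1\le C_3$ and $Y\ge1$. There is a sequence of $O(Y)$ step sizes in $(0,1]$, depending only on $c_3$, $C_3$ and $Y$, with the following property. Suppose $y_0\in[0,Y]$ and $y_h=y_{h-1}-\eta_h\varphi(y_{h-1})$, where $|\varphi(y)|\le C_3e^y$ for $y\ge-1$ and $\varphi(y)\ge c_3e^y$ for $1\le y\le y_0$. Then the last iterate is $O(1)$. The implied constants depend only on $c_3$ and $C_3$.*

*Proof.* Put $\gamma=c_3/(eC_3)$, and choose $K\ge2$ with $\sum_{i\ge0}e^{2-K-\gamma i}\le1$. Let $Y_h=Y+K-\gamma h$, and use $\eta_h=e^{-Y_{h-1}}/C_3$ as long as $Y_h\ge K$.

Suppose $1\le y_{h-1}\le\min\{y_0,Y_{h-1}\}$. The next step decreases $y$ by at most 1, and by at least $\gamma$ if $y_{h-1}\ge Y_{h-1}-1$. Thus $0\le y_h\le Y_h$ up to and including the first index at which $y_h<1$. From then on the total motion is at most 1, by the choice of $K$. So the last iterate lies in $[-1,K+1]$. ∎

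(i) By symmetry assume $p=P_1\ge1/2$. Formulas (4) and (5) hold with $n=1$, $\ell=-\mu$ and $F=2G/D$. By Lemma 3, the minimizer satisfies $0\le\hat v\le\mu+O(1)$. On $[0,\hat v]$ we have $D\asymp e^{v-\mu}$.

Put $y=\hat v-v$, and note that $G(v)=\int_v^{\hat v}D$. By (3), $|F|\le2(e^{|y|}-1)$. The estimate for $D$ gives $F\gtrsim e^y$ for $1\le y\le\hat v$. Lemma 4 yields $|v_H-\hat v|=O(1)$ after $O(\mu)$ rounds. By (3), $\mathcal E_T=O(T)$.

(ii) By (4) there is a constant $C_4\ge1$ such that $G\le-1/8$ for $v\ge\mu+C_4$. Since $F(0,p)\asymp1$ on $[1/2,3/4]$, a first step of size $\Theta(\mu)$ puts $y=v-\mu-C_4$ in $[0,O(\mu)]$ for all $p$. By Lemma 1(i), Lemma 4 applies with $\varphi=-F$. The run ends with $f=1+O(T)$, and the claim follows from (6) and (1).

(iii) We have $v_1\asymp\mu(p-1/m)$. So there are $\epsilon>0$ and an interval of inputs in $(1/m,2/5)$, both independent of $T$, on which $\epsilon\mu\le v_1\le\mu/2$. There $G\le-1/10$ and $D\lesssim e^{-\epsilon\mu}$, so $|z_2|\ge3\mu$ for large $\mu$. Lemma 1(iii) then gives $|z_{h+1}|\ge e^{|z_h|/2}$ for all $h\ge2$. By (6) and (1), the excess risk tends to infinity. ∎

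## E Proof of Theorem 4

Fix $\mathbf x$ with $P_1$ largest, and write $\hat{\mathbf u}(\mu)$ for the minimizer whose entries sum to zero. Put $B_0=1+2\log(2/\delta)$ and $\eta=e^{-2B_0}/2$. By Lemma 3, $\|\hat{\mathbf u}(\mu)\|\le B_0\mu$ for $\mu\ge1$.

First, we show that one round contracts the error. Let $\mathbf u=\hat{\mathbf u}+\mathbf e$ with $\|\mathbf e\|\le B_0$, so that $\mathbf u\in\Omega_{2B_0}$. Since $\mathbf G(\hat{\mathbf u})=\mathbf 0$,

$$G_j(\mathbf u)=\sum_{k\ne j}\overline W_{jk}(e_k-e_j),\qquad\overline W_{jk}=\int_0^1W_{jk}(\hat{\mathbf u}+t\mathbf e)\,dt.$$

The error after the round is therefore $\mathbf{Qe}$, where $Q_{jk}=\eta\overline W_{jk}/D_j(\mathbf u)$ for $k\ne j$ and the rows of $\mathbf Q$ sum to one. By (3), $\overline W_{jk}$ is within a factor $e^{2B_0}$ of $W_{jk}(\mathbf u)$. Hence $Q_{jj}\ge1/2$. By Lemma 3(ii), every entry in the second column of $\mathbf Q$ is at least some $\gamma>0$ that depends only on $m$ and $\delta$. As in Doeblin's argument for Markov chains, subtracting $\gamma$ from that column leaves a nonnegative matrix with row sums $1-\gamma$. Thus

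$$\|\mathbf{Qs}\|\le(1-\gamma)\|\mathbf s\|\qquad\text{for all }\mathbf s.\tag{11}$$

Second, we bound the speed of the minimizer. The Hessian is positive definite on vectors with sum zero, so $\mathbf q=d\hat{\mathbf u}/d\mu$ exists and satisfies

$$\partial_\mu G_j+\sum_{k\ne j}W_{jk}(q_k-q_j)=0.$$

Direct differentiation gives $|\partial_\mu\beta^c_j|\le\beta^c_j(1-\beta^c_j)$, so $|\partial_\mu G_j|\le D_j$. With the matrix $\mathbf Q$ for $\mathbf e=\mathbf 0$, we get $\|\mathbf q-\mathbf{Qq}\|\le2\eta\le1$. By (11), $\|\mathbf q\|\le1/\gamma$.

Finally, let $\mu_h=1/T_h$, and denote the errors before and after round $h$ by

$$\mathbf e_h=\mu_h\mathbf g^{(h-1)}-\hat{\mathbf u}(\mu_h),\qquad\mathbf e_h^+=\mu_h\mathbf g^{(h)}-\hat{\mathbf u}(\mu_h).$$

We have $\|\mathbf e_1\|\le B_0$. If $\|\mathbf e_h\|\le B_0$, then $\|\mathbf e_h^+\|\le(1-\gamma)\|\mathbf e_h\|$ and $\|\mathbf g^{(h)}\|\le2B_0$. Consequently,

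$$\|\mathbf e_{h+1}\|\le(1-\gamma)\|\mathbf e_h\|+(2B_0+1/\gamma)(\mu_{h+1}-\mu_h).\tag{12}$$

With $\Delta=\gamma B_0/(2B_0+1/\gamma)$, induction gives $\|\mathbf e_h^+\|\le\|\mathbf e_h\|\le B_0$ for all $h$. By (3), $\mathcal E_{T_h}(\mathbf g^{(h)})\le B_0T_h$, and (1) completes the proof of (i).

If $\mu_{h+1}-\mu_h\to0$, then (12) gives $\|\mathbf e_h^+\|\to0$ uniformly in $\mathbf x$. The logarithm of the right side of (2) differs from $\log P_c$ by at most $2\|\mathbf e_h^+\|$, so the probability estimates converge uniformly. By Lemma 3(i), $\hat u_1-\hat u_k\ge\log(P_1/P_k)$ at every temperature. Hence every class with $P_k<P_1$ eventually scores below class 1. This proves (ii). ∎
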